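# Succinct LQR Values of Diffusion Networks Are BQP-Complete, but in P When Sensor and Actuator Gains Match

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating the optimal cost of a succinctly described linear-quadratic regulator (LQR) is BQP-complete, and it remains so when the actuators are removed. We ask whether optimal control can be hard for a plant whose free response is classically easy. We consider sparse, leaky diffusion networks with diagonal input and output matrices. The answer is governed by the *mismatch* $\kappa$, the largest factor by which the sensor and actuator gains at a node differ. The value problem is BQP-complete for the leaky heat equation on an unweighted 4-regular bipartite graph with actuators on one side and sensors on the other. In contrast, a deterministic classical algorithm computes any column of the Riccati solution to error $\varepsilon$ in time $h^{O(1)}(\kappa/\varepsilon)^{O(\kappa)}$, where $h$ bounds the description length, sparsity, norms, and inverse leak rate. Bounded mismatch therefore places the problem in P, on arbitrary sparse graphs. The exponent has optimal order for black-box algorithms: when $\kappa\ge64$ and $\varepsilon\le\kappa^{-4}$, randomized algorithms need $(1/\varepsilon)^{\Omega(\kappa)}$ matrix lookups.

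## I. Introduction

Heat conduction, compartmental transport, and consensus are all modeled by diffusion on a network. Their optimal regulation leads to the system

$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=b,$$

and the value function

$$V(b):=\inf_{u\in L^2}\int_0^\infty\big(\|Cx(t)\|^2+\|u(t)\|^2\big)\,dt=b^\intercal P_\star b. \tag{1}$$

Here $A$ is Hurwitz, and $P_\star\succeq0$ is the stabilizing solution of

$$A^\intercal P_\star+P_\star A-P_\star BB^\intercal P_\star+C^\intercal C=0. \tag{2}$$

Serry and Liu [1] proved that evaluating (1) is BQP-complete when the matrices are sparse and specified by Boolean circuits. Their reduction makes the free response $e^{At}b$ execute a quantum circuit and sets $B=0$. Their controlled variant adds an actuator weak enough to change the value by at most a fraction $1/17$. In both cases, the control problem inherits its difficulty from simulating the plant.

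Can the optimization itself be the source of the difficulty? Diffusion networks are a natural place to ask, because their free response is a random walk. We take $B$ and $C$ diagonal, so that no interaction between nodes can be hidden in them. Our results are as follows.

1. The value problem is BQP-complete for the leaky heat equation on unweighted 4-regular bipartite graphs, with identical actuators on one side and identical sensors on the other (Theorem 1).
2. The problem is in P when the two gains agree within a constant factor at every node (Theorem 3). The graph may be an expander, the leak rate may be inverse polynomial, and any set of nodes may carry neither device.
3. If the gains agree within a factor $\kappa\ge64$, the classical lookup complexity at accuracy $\varepsilon\le\kappa^{-4}$ is $(1/\varepsilon)^{\Theta(\kappa)}$, provided the bound on the numerical data lies between $\kappa$ and $1/\varepsilon$ (Theorem 2 and Corollary 1).

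Moving each sensor of a hard instance along one edge, onto an actuator, produces an easy instance.

Other hardness results for Riccati equations use more general data. Wang et al. [2] treat circuit-generated discrete-time and differential equations. Liu et al. [3] treat matrix geometric means, which correspond to $A=0$ with non-diagonal weights. On the classical side, local algorithms solve diagonally dominant linear systems [4]–[6], but the state–costate equations for (1) need not be diagonally dominant, even when $B=C$. Spatial decay of optimal gains yields good truncations on graphs of subexponential growth [7]. Our algorithm has no growth assumption.

The proofs use several established ideas. Cyclic clocks and the removal of signs by a double cover are due to Janzing and Wocjan [8]. In their random walks, the quantum signal can be exponentially small relative to the total probability; here, optimal control makes it visible at constant additive error. Encoding an answer in a kernel is familiar from span programs [9]. Placing Forrelation in a clock to bound classical lookups follows Montanaro and Shao [10], whose matrices are signed and weighted.

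Our algorithm starts from the wave variables of passivity theory [11], and its conditioning estimate is related to the Pearson–Wathen preconditioner [12]. It then combines termwise evaluation of a Chebyshev expansion, as in [13], with uniformization [14] and truncated diffusion [15].

## II. Preliminaries and Notation

### A. Vectors and Matrices

The symbol $\|\cdot\|$ denotes the Euclidean norm, the $L^2(\mathbb R_+)$ norm, or the corresponding operator norm. For arrays, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. We write $|N|$ for the entrywise absolute value of $N$.

A matrix is *$\gamma$-diffusive*, for $\gamma>0$, if its off-diagonal entries are nonnegative and all its row and column sums are at most $-\gamma$. Symmetry is not required. Gershgorin's theorem gives $A+A^\intercal\preceq-2\gamma I$ for such a matrix, so $\|e^{At}\|\le e^{-\gamma t}$.

A matrix is *$s$-sparse* if no row or column has more than $s$ nonzero entries. A *lookup* takes a row or column index and a slot number, and returns the position and dyadic value of the corresponding nonzero entry, if there is one.

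### B. Quantum Computing and Promise Problems

The classes P, BPP, and BQP are classes of promise problems, and reductions are Karp reductions. The Hadamard and bit-flip gates on qubit $u$ are $H_u$ and $X_u$, and $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. A *sign gate* is a diagonal matrix with diagonal entries $\pm1$. We use three known results.

**Fact 1** ([1, Theorem 2]). Fix $D$, let $A,B,C$ be square of order $2^\ell$ and given by lookup circuits, and put $h=(\ell+3)^D$. Suppose that all sparsities, norms, and encoding lengths, and the inverse gap $(a_1-a_0)^{-1}$, are at most $h$. Suppose also that some gains $F_1,F_2$ of norm at most $h$ satisfy

$$\|e^{(A-BF_1)t}\|,\ \|e^{(A-F_2C)t}\|\le he^{-t/h}\qquad(t\ge0).$$

Then deciding between $V(e_i)\le a_0$ and $V(e_i)\ge a_1$ is in BQP.

**Fact 2** ([16], [17]). Every problem in BQP is decided, with error at most $1/3$, by uniform polynomial-size circuits of Hadamard and Toffoli gates applied to a computational basis state.

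**Fact 3** ([18]). For $f,g:\{0,1\}^r\to\{\pm1\}$ with associated sign gates $O_f,O_g$, let

$$\Phi:=\langle0^r|H^{\otimes r}O_gH^{\otimes r}O_fH^{\otimes r}|0^r\rangle.$$

A bounded-error randomized algorithm needs $\Omega(2^{r/2}/r)$ queries to $f,g$ to distinguish $|\Phi|\le1/100$ from $\Phi\ge3/5$.

## III. Problem Formulation

**Definition 1 (Networks and mismatch).** For an integer $h\ge2$, an *$h$-bounded network* consists of an $h$-sparse, $(1/h)$-diffusive matrix $A$ and nonnegative diagonal matrices $B=\operatorname{diag}(\beta_i)$ and $C=\operatorname{diag}(c_i)$, all of norm at most $h$. Its *mismatch* is the least $\kappa\ge1$ such that

$$\beta_i\le\kappa c_i\quad\text{and}\quad c_i\le\kappa\beta_i\qquad\text{for all }i.$$

The mismatch is infinite if no such $\kappa$ exists.

Finite mismatch means that sensors and actuators occupy the same nodes; that is, they are *collocated*. A gain ratio common to all nodes is harmless, since replacing $(B,C)$ by $(\lambda B,C/\lambda)$ only divides $V$ by $\lambda^2$.

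**Definition 2 (Diffusive LQR value, DLQRV).** Fix $D\ge1$. An input consists of $n=2^\ell$, lookup circuits for $A,B,C\in\mathbb R^{n\times n}$, an index $i$, and rational thresholds $a_0<a_1$. With $h=(\ell+3)^D$, it is promised that the network is $h$-bounded, that each circuit, entry, and threshold is encoded in at most $h$ bits, and that $a_1-a_0\ge1/h$. One must distinguish

$$\text{NO: }V(e_i)\le a_0,\qquad\text{YES: }V(e_i)\ge a_1.$$

Fact 1 applies with $F_1=F_2=0$, so DLQRV is in BQP.

## IV. Hardness Results

**Theorem 1 (Hardness for the heat equation).** For every sufficiently large fixed $D$, DLQRV is BQP-hard on instances with the following properties:

1. $-A-I$ is the Laplacian of a simple unweighted 4-regular bipartite graph.
2. With respect to the bipartition, $B=\sqrt m\,I\oplus0$ and $C=0\oplus\sqrt m\,I$, where $m=O(\ell^3)$.
3. $a_1-a_0=1$.

For every fixed $\alpha>0$, hardness also holds if property 2 is replaced by the condition that the mismatch is at most $\ell^\alpha$.

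**Theorem 2 (Classical lookup lower bound).** There is an absolute constant $c>0$ with the following property. Let $\kappa\ge64$ be an integer and let $0<\varepsilon\le\kappa^{-4}$. Suppose a randomized algorithm, accessing the matrices only through lookups, estimates $V(e_i)$ within $\varepsilon$ with probability at least $2/3$ on all $\kappa$-bounded networks of mismatch at most $\kappa$. Then it makes at least $c\,\varepsilon^{-c\kappa}$ lookups in the worst case. This holds even under property 1 of Theorem 1, with $\log n=O(\kappa\log(1/\varepsilon))$.

### A. A Common Construction

#### 1) From a Circuit to a Regular Graph

Let $Y$ be a nonempty circuit of Hadamard and sign gates on $q$ qubits, and let $R_0$ be a sign gate. Write

$$U:=Y^\intercal R_0Y=G_L\cdots G_1.$$

Then $L\ge3$ is odd, the number of Hadamard gates is even, and $U^2=I$.

Add one qubit, labeled $*$. Put $\widetilde G_t=G_t$ for a sign gate and $\widetilde G_t=G_tH_*$ for a Hadamard gate. With a clock indexed modulo $L$, define

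$$W:=\sum_{t=1}^{L}|t\rangle\langle t-1|\otimes\widetilde G_t,\qquad N:=\sqrt2\,H_*(I-W).$$

The diagonal blocks of $N$ equal $\sqrt2H_*$. Block $(t,t-1)$ equals $-\sqrt2H_*G_t$ for a sign gate, and $-\sqrt2H_u$ when $G_t=H_u$. Thus every row and column of $N$ has exactly four nonzero entries, each equal to $\pm1$. Since $W$ is orthogonal and commutes with $H_*$,

$$NN^\intercal=N^\intercal N=4I-2W-2W^\intercal. \tag{3}$$

The matrix $W^L$ is block diagonal. Its block at clock $0$ is $U\otimes I$, and the other blocks are conjugate to this one. Hence $W^{2L}=I$. For a computational basis state $|\psi\rangle$, set $|\hat\psi\rangle=|0\rangle_{\rm clk}|\psi\rangle|0\rangle_*$. Then

$$\langle\hat\psi|W^j|\hat\psi\rangle=\begin{cases}1,&j/L\text{ an even integer},\\ \langle\psi|U|\psi\rangle,&j/L\text{ an odd integer},\\0,&\text{otherwise.}\end{cases} \tag{4}$$

Replace each entry $+1$ of $N$ by $I_2$, each entry $-1$ by the bit flip, and each zero by a zero block. The result is

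$$M:=|N|\otimes|+\rangle\langle+|\;+\;N\otimes|-\rangle\langle-|, \tag{5}$$

a zero–one matrix with four ones in every row and column. We call the two summands the plus and minus sectors.

For a power of four $m\ge64$ and $\theta\in\{0,1/m\}$, set

$$A=\begin{bmatrix}-5I&M^\intercal\\M&-5I\end{bmatrix},\qquad B=\sqrt m\,I\oplus\sqrt\theta\,I,\qquad C=\sqrt\theta\,I\oplus\sqrt m\,I. \tag{6}$$

The matrix $A$ has property 1, is $1$-diffusive, and has norm at most $9$. The choice $\theta=0$ gives the gains in property 2, while $\theta=1/m$ gives mismatch $m$. Adding disjoint copies of $K_{4,4}$ makes the dimension a power of two without affecting the values below.

Let $e=|\hat\psi\rangle|0\rangle$, and let $b_1=(e,0)$ and $b_2=(0,e)$. These are coordinate vectors. Half of the squared norm of $e$ lies in each sector.

#### 2) Reduction to Two Nodes

A singular value decomposition of $M$ splits (6) orthogonally into systems with

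$$A_\sigma=\begin{bmatrix}-5&\sigma\\\sigma&-5\end{bmatrix},\qquad BB^\intercal=\operatorname{diag}(m,\theta),\qquad C^\intercal C=\operatorname{diag}(\theta,m),$$

where $0\le\sigma\le4$. Let $p_1(\sigma)$ and $p_2(\sigma)$ be the diagonal entries of the stabilizing Riccati solution of this system. Then

$$V(b_1)=e^\intercal p_1\big(\sqrt{M^\intercal M}\big)e,\qquad V(b_2)=e^\intercal p_2\big(\sqrt{MM^\intercal}\big)e. \tag{7}$$

Define $\mu:=(m-\theta)^2-100$, $\omega(s):=25+m\theta+s$, and

$$\Psi(s):=\sqrt{2\omega(s)+2\sqrt{\omega(s)^2+\mu s}}.$$

The following lemmas are proved in Appendices A and B.

**Lemma 1.** For $0\le\sigma\le4$,

$$10+mp_1(\sigma)+\theta p_2(\sigma)=\Psi(\sigma^2). \tag{8}$$

Moreover, $p_2(0)=\nu m$ with $\nu:=(5+\sqrt{25+m\theta})^{-1}\ge1/11$, and

$$0\le p_2(\sigma)\le\frac{8m}{\sqrt{m\sigma}}\qquad\text{whenever }m\sigma\ge84.$$

**Lemma 2.** Let $\theta=1/m$. The Fourier series $\Psi(4-4\cos\phi)=\sum_{j\in\mathbb Z}s_je^{\mathrm ij\phi}$ converges absolutely, and

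$$-s_j\ge\frac8m\,e^{-46|j|/m}\qquad(j\ne0).$$

By Lemma 1, strong actuators remove almost all of the cost from modes with $m\sigma\gg1$. What remains is essentially the cost of the uncontrollable modes, which form $\ker M^\intercal$. We place the answer of the quantum computation in this kernel.

### B. Proof of Theorem 1

#### 1) Choice of the Circuit

Take $Y$ and $|\psi\rangle$ from Fact 2, and let $p$ be the acceptance probability. Write each Toffoli gate as a three-qubit sign gate between two Hadamard gates. Begin $Y$ with an identity gate, so that $G_L$ is a sign gate. Let $R_0=2\Pi_{\rm acc}-I$, where $\Pi_{\rm acc}$ projects onto the accepting basis states. Then $\langle\psi|U|\psi\rangle=2p-1$.

Let $\Pi_0$ be the orthogonal projector onto $\ker M^\intercal$. We claim that

$$e^\intercal\Pi_0e=\frac14+\frac{p}{2L},\quad\text{and every nonzero singular value of }M\text{ is at least }\frac1L. \tag{9}$$

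#### 2) The Minus Sector

By (3), $\ker N^\intercal$ is the fixed space of $W$. Its projector is $(2L)^{-1}\sum_{j=0}^{2L-1}W^j$, whose expectation in $|\hat\psi\rangle$ is $p/L$ by (4). The eigenvalues of $W$ are $2L$-th roots of unity. Thus every nonzero singular value of $N$ is at least $2\sqrt2\sin(\pi/(2L))\ge1/L$.

#### 3) The Plus Sector

Let $u_t$ be the qubit on which $G_t$ acts if it is a Hadamard gate, and let $u_t=*$ otherwise. Then

$$|N|=I\otimes(I+X_*)+\sum_{t=1}^L|t\rangle\langle t-1|\otimes(I+X_{u_t}).$$

Use the basis in which each of the $q+1$ qubits is $|+\rangle$ or $|-\rangle$. Write $\chi_u=1$ when qubit $u$ is $|+\rangle$, and $\chi_u=0$ otherwise. In this basis, $|N|$ is the direct sum of the blocks

$$2(\chi_*I+Z_\chi),\qquad Z_\chi:=\sum_{t=1}^L\chi_{u_t}|t\rangle\langle t-1|.$$

If $\chi_*=0$, the singular values of the block are $0$ or $2$. Its row $0$ vanishes because $u_L=*$. Hence $|0\rangle_{\rm clk}$ lies in the kernel of its transpose.

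If $\chi_*=1$, then, since $L$ is odd,

$$(I+Z_\chi)\sum_{j=0}^{L-1}(-Z_\chi)^j=I+Z_\chi^L\in\{I,2I\}.$$

The block is therefore invertible, with singular values at least $2/L$.

Exactly half of the squared norm of $|\hat\psi\rangle$ has $\chi_*=0$. The kernel projector in this sector thus has expectation $1/2$. Averaging the two sectors proves (9).

#### 4) Thresholds and Encoding

Let $m$ be the least power of four that is at least $10^8L^3$. By (7), (9), and Lemma 1,

$$0\le\frac{V(b_2)}m-\nu\Big(\frac14+\frac p{2L}\Big)\le\frac1{1250L}.$$

The resulting ranges of $V(b_2)$ for $p\le1/3$ and $p\ge2/3$ are separated by at least

$$\frac mL\Big(\frac1{66}-\frac1{1250}\Big)>10.$$

Their endpoints are explicit, so integers $a_0$ and $a_1=a_0+1$ between them can be computed in polynomial time.

The neighbors of a vertex are determined by its address and one gate on at most three qubits. The lookup circuits can therefore be constructed in time polynomial in $q+L$, with an absolute exponent. Add idle qubits until $q\ge L$. Then $m=O(\ell^3)$, and all promises of Definition 2 hold for a sufficiently large absolute $D$.

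Taking $\theta=0$ proves the first assertion. For the second, take $\theta=1/m$ and add idle qubits until $q\ge m^{1/\alpha}$ as well. ∎

### C. Proof of Theorem 2

Let $m$ be the largest power of four not exceeding $\kappa$, and let $\theta=1/m$. Choose the largest integer $r$ for which

$$L:=6r+5\le\frac m{92}\ln\frac1\varepsilon.$$

The hypotheses give $r\ge1$ and $r=\Theta(\kappa\log(1/\varepsilon))$. They also give

$$e^{-46L/m}\ge\sqrt\varepsilon\ge m^2\varepsilon. \tag{10}$$

Let $Y$ be the circuit of $3r+2$ gates in Fact 3. Take $|\psi\rangle=|0^r\rangle$ and $R_0=2|\psi\rangle\langle\psi|-I$, so that $\langle\psi|U|\psi\rangle=2\Phi^2-1$. The network (6) is $\kappa$-bounded and has mismatch $m\le\kappa$. Each lookup can be answered with at most one query to $f$ or $g$.

Consider $\Xi:=10+mV(b_1)+V(b_2)/m$. The plus sector does not depend on $f,g$. In the minus sector, $NN^\intercal=N^\intercal N$. Hence (3), (7), and (8) give

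$$\Xi=\xi_0+\tfrac12\langle\hat\psi|\Psi(NN^\intercal)|\hat\psi\rangle=\xi_0+\tfrac12\sum_js_j\langle\hat\psi|W^j|\hat\psi\rangle,$$

with $\xi_0$ independent of $f,g$. By (4), this equals $\xi_1-\rho\,\Phi^2$, where $\xi_1$ is also independent of $f,g$ and

$$\rho:=-\sum_{k\text{ odd}}s_{kL}\ge\frac{16}m\,e^{-46L/m}\ge16m\varepsilon.$$

Here we used Lemma 2 and (10).

The two cases of Fact 3 therefore separate $\Xi$ by at least $\rho(9/25-10^{-4})>5m\varepsilon$. Estimates of $V(b_1)$ and $V(b_2)$ within $\varepsilon$ determine $\Xi$ within $2m\varepsilon$. Using medians, a constant number of runs of the algorithm thus distinguishes the two cases with bounded error. By Fact 3, a run needs $\Omega(2^{r/2}/r)$ lookups, which gives the stated bound. ∎

## V. Classical Evaluation Under Collocation

**Theorem 3 (Deterministic algorithm).** Consider an $h$-bounded network of mismatch at most a given integer $\kappa$. Given $h$, an index $i$, and $0<\varepsilon\le1/2$, a deterministic algorithm lists the nonzero entries of a vector $\hat p$ satisfying

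$$\|\hat p-P_\star e_i\|\le\varepsilon,$$

using $h^{O(1)}(\kappa/\varepsilon)^{O(\kappa)}$ lookups. If the indices, entries, and lookup circuits are encoded in at most $h$ bits each, its running time obeys the same bound. The implied constants are absolute.

The proof expresses $P_\star$ through the feedback $u=-Cx$. This feedback only adds leakage, so its closed loop is again a diffusion. We show that $P_\star$ is approximated by a signed combination of diffusions that change their direction in time $O(\kappa\log(\kappa/\varepsilon))$ times.

### A. Proof of Theorem 3

#### 1) A Well-Conditioned Formula for the Riccati Solution

Put $\Lambda=BC$, $E=\Lambda^{1/2}$, and $F=A-\Lambda$. Let $\Gamma=\operatorname{diag}(c_j/\beta_j)$, with entry $1$ where both gains vanish. Then

$$B=E\Gamma^{-1/2},\qquad C=E\Gamma^{1/2},\qquad\kappa^{-1}I\preceq\Gamma\preceq\kappa I.$$

On $L^2(\mathbb R_+;\mathbb R^n)$, define the mutually adjoint operators

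$$(\mathcal Rf)(t)=\int_0^te^{F(t-s)}f(s)\,ds,\qquad(\mathcal R^*f)(t)=\int_t^\infty e^{F^\intercal(s-t)}f(s)\,ds.$$

Set $\mathcal M=E\mathcal RE$, $\mathcal S=I-2\mathcal M$, and $(\mathcal Ob)(t)=Ee^{Ft}b$.

Given a control $u$, introduce

$$v=\Gamma^{-1/2}u,\qquad y=Ex,\qquad w=v+y,\qquad z=v-y.$$

The dynamics become $\dot x=Ax+Ev=Fx+Ew$. Both $A$ and $F$ are Hurwitz, so $u\mapsto w$ is a bijection of $L^2$ for each fixed $b$. Since $y=\mathcal Ob+\mathcal Mw$,

$$\mathcal Sw-z=2\mathcal Ob. \tag{11}$$

Dissipativity of $A$ gives

$$\frac d{dt}\|x(t)\|^2\le2y(t)^\intercal v(t)=\tfrac12\big(\|w(t)\|^2-\|z(t)\|^2\big).$$

Integration yields $\|z\|^2\le\|w\|^2+2\|b\|^2$. Taking first $b=0$ and then $w=0$ shows that

$$\|\mathcal S\|\le1,\qquad\|\mathcal O\|^2\le\tfrac12.$$

The cost in (1) equals $\frac12(\langle w,\Gamma w\rangle+\langle z,\Gamma z\rangle)$. Minimizing it subject to (11) is a weighted minimum-norm problem, whose value is

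$$V(b)=2\big\langle\mathcal Ob,(\Gamma^{-1}+\mathcal S\Gamma^{-1}\mathcal S^*)^{-1}\mathcal Ob\big\rangle.$$

With $\Delta:=\Gamma^{-1}/\kappa$, we obtain

$$P_\star=\kappa^{-1}\mathcal O^*\mathcal X^{-1}\mathcal O, \tag{12}$$

where

$$\mathcal X:=\tfrac12(\Delta+\mathcal S\Delta\mathcal S^*)=\Delta-\mathcal M\Delta-\Delta\mathcal M^*+2\mathcal M\Delta\mathcal M^*. \tag{13}$$

Since $\kappa^{-2}I\preceq\Delta\preceq I$, the spectrum of $\mathcal X$ lies in $[\delta,1]$ with $\delta:=1/(2\kappa^2)$. This interval depends on neither the leak rate nor the size of the gains.

#### 2) Polynomial Expansion

Let $d=\lceil\kappa\ln(4\kappa/\varepsilon)\rceil$, and let $\mathrm{Ch}_d$ be the Chebyshev polynomial of the first kind. Define the polynomials

$$r_d(s)=\frac{\mathrm{Ch}_d\big(\frac{1+\delta-2s}{1-\delta}\big)}{\mathrm{Ch}_d\big(\frac{1+\delta}{1-\delta}\big)},\qquad f_d(s)=\frac{1-r_d(s)}s.$$

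On $[\delta,1]$,

$$|r_d(s)|\le2\Big(\frac{1-\sqrt\delta}{1+\sqrt\delta}\Big)^d\le2e^{-d/\kappa},\qquad|f_d(s)-1/s|\le4\kappa^2e^{-d/\kappa}.$$

By (12), the matrix $P_d:=\kappa^{-1}\mathcal O^*f_d(\mathcal X)\mathcal O$ satisfies

$$\|P_d-P_\star\|\le2\kappa e^{-d/\kappa}\le\varepsilon/2. \tag{14}$$

The absolute values of the coefficients of $(1+\delta-2s)/(1-\delta)$ sum to at most $7$. The Chebyshev recurrence then bounds the corresponding sum for $r_d$, and hence for $f_d$, by $15^d$.

Expand each power of $\mathcal X$ using (13). This writes $P_d$ as a linear combination of at most $4^d$ matrices

$$Z=\mathcal O^*\Delta_k\mathcal M_k\Delta_{k-1}\cdots\mathcal M_1\Delta_0\mathcal O, \tag{15}$$

with explicit rational coefficients of total absolute value at most $75^d$. Here $k\le2d-2$, each $\mathcal M_l$ is $\mathcal M$ or $\mathcal M^*$, and each $\Delta_l$ is a power of $\Delta$ with exponent between $0$ and $d$. It suffices to compute each $Ze_i$ within $\varepsilon/(2\cdot75^d)$.

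Since $\mathcal O^*f=(\mathcal R^*Ef)(0)$, we have $Ze_i=x_{k+1}(0)$, where

$$x_0(t)=e^{Ft}e_i,\qquad x_{l+1}=\mathcal R_{l+1}\Lambda\Delta_lx_l\quad(0\le l\le k). \tag{16}$$

Each $\mathcal R_l$ is $\mathcal R$ or $\mathcal R^*$, in agreement with $\mathcal M_l$, and $\mathcal R_{k+1}=\mathcal R^*$.

#### 3) Exact Representation of Continuous Time

Put $\tau=2h^2$, $\eta=1/(2h^3)$, $T=I+F/\tau$, and $\bar\Lambda=\Lambda/\tau$. Both $T$ and $\bar\Lambda$ are entrywise nonnegative. Since $T+\bar\Lambda=I+A/\tau$,

$$\text{all row and column sums of }T+\bar\Lambda\text{ are at most }1-\eta. \tag{17}$$

A summable array $a=(a_j)_{j\ge0}$ of vectors in $\mathbb R^n$ represents the bounded function

$$[a](t):=\sum_{j\ge0}a_j\,e^{-\tau t}\frac{(\tau t)^j}{j!}.$$

We have $[a](0)=a_0$, and the derivative of $[a]$ is represented by the array $\tau(a_{j+1}-a_j)$. Define

$$(K_+a)_0=0,\qquad(K_+a)_{j+1}=a_j,\qquad(K_-a)_j=\sum_{j'\ge j}2^{\,j-j'-1}a_{j'}.$$

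Both operators preserve nonnegativity, and neither increases $\|\cdot\|_1$ or $\|\cdot\|_\infty$. The formula for the derivative gives

$$(\tau+\partial_t)[K_+a]=\tau[a],\qquad(\tau-\partial_t)[K_-a]=\tau[a]. \tag{18}$$

Let matrices act on each $a_j$ separately. Define arrays $a^0,\dots,a^{k+1}$ by

$$\begin{aligned}a^0&=K_+Ta^0+(e_i,0,0,\dots),\\a^{l+1}&=K_+\big(Ta^{l+1}+\bar\Lambda\Delta_la^l\big)&&\text{if }\mathcal R_{l+1}=\mathcal R,\\a^{l+1}&=K_-\big(T^\intercal a^{l+1}+\bar\Lambda\Delta_la^l\big)&&\text{if }\mathcal R_{l+1}=\mathcal R^*.\end{aligned} \tag{19}$$

By (17), each right-hand side is a monotone contraction of the unknown in $\|\cdot\|_1$. Each equation therefore has a unique summable solution, which is nonnegative.

We claim that $[a^l]=x_l$. By (18), the three lines of (19) give, respectively and inductively,

- $\dot x=Fx$ with $x(0)=e_i$;
- $\dot x=Fx+\Lambda\Delta_lx_l$ with $x(0)=0$;
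- $-\dot x=F^\intercal x+\Lambda\Delta_lx_l$ with $x$ bounded.

These problems have the unique solutions in (16). In the last case, uniqueness holds because $F$ is Hurwitz.

Summing the entries in (19), and using (17) and $0\preceq\Delta_l\preceq I$, gives

$$\eta\|a^0\|_1+\|\bar\Lambda a^0\|_1\le1,\qquad\eta\|a^{l+1}\|_1+\|\bar\Lambda a^{l+1}\|_1\le\|\bar\Lambda a^l\|_1.$$

Consequently,

$$\|a^l\|_1\le1/\eta\qquad\text{for every }l. \tag{20}$$

#### 4) Rounding and Error Budget

Let $\zeta$ be the largest power of two not exceeding $\eta^2\varepsilon^2/(16d\cdot75^{2d})$, and put $J=\lceil\eta^{-1}\ln(1/\zeta)\rceil$.

Compute approximations $\hat a^0,\dots,\hat a^{k+1}$ in order. For $\hat a^l$, start from zero and apply the appropriate map in (19) $J$ times, using $\hat a^{l-1}$ in place of $a^{l-1}$. After every application, round each entry down to a multiple of $\zeta$.

By monotonicity, every iterate at stage $l$ lies entrywise between $0$ and $a^l$. By (20), it has at most $1/(\eta\zeta)$ nonzero entries.

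Write $\epsilon_l=\|a^l-\hat a^l\|_\infty$ and $\epsilon_{-1}=0$. Suppose an iterate at stage $l$ has entrywise error at most $\epsilon_{l-1}+\xi$, with $\xi\ge0$. By (17), the next iterate has error at most $\epsilon_{l-1}+(1-\eta)\xi+\zeta$. Initially we may take $\xi=1/\eta$. Hence

$$\epsilon_l\le\epsilon_{l-1}+\frac{e^{-\eta J}+\zeta}\eta\le\epsilon_{l-1}+\frac{2\zeta}\eta.$$

There are at most $2d$ stages, so $\epsilon_{k+1}\le4d\zeta/\eta$. The error array is nonnegative and has $\|\cdot\|_1$ at most $1/\eta$. Therefore

$$\|Ze_i-\hat a^{k+1}_0\|^2\le\frac{4d\zeta}{\eta^2}\le\Big(\frac\varepsilon{2\cdot75^d}\Big)^2.$$

Summing the terms (15) and using (14) gives the required $\hat p$.

#### 5) Cost

Store each iterate as a sorted list of its nonzero entries. One application of (19) raises the largest occupied index $j$ by at most one, so $j\le2dJ$ throughout. Each stored entry requires $O(h)$ lookups and contributes to $O(hdJ)$ entries of the next iterate.

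There are at most $2dJ$ applications for each of at most $4^d$ terms. The number of operations is thus polynomial in $h$, $4^d$, and $1/\zeta$. This is $h^{O(1)}(\kappa/\varepsilon)^{O(\kappa)}$. No square roots occur in (19), so all arithmetic is rational. Under the encoding assumption, the bit lengths are polynomial in the same quantities. ∎

## VI. Completeness Results

**Corollary 1.**

1. For every sufficiently large fixed $D$, DLQRV is BQP-complete. It remains so for mismatch at most $\ell^\alpha$, for any fixed $\alpha>0$.
2. For every fixed $D$, DLQRV is in P when the mismatch is bounded by a constant. It is solvable in deterministic quasipolynomial time when the mismatch is at most $(\log\ell)^{O(1)}$.
3. Let $\kappa,h$ be integers with $64\le\kappa\le h\le1/\varepsilon$, and let $\varepsilon\le\kappa^{-4}$. On $h$-bounded networks of mismatch at most $\kappa$, the deterministic and randomized lookup complexities of estimating $V(e_i)$ within $\varepsilon$ both lie between $c\,\varepsilon^{-c\kappa}$ and $\varepsilon^{-c'\kappa}$, for absolute constants $c,c'>0$.

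*Proof.* Part 1 combines Fact 1 and Theorem 1. For part 2, apply Theorem 3 with $\varepsilon=1/(4h)$ and compare $\hat p_i$ with $(a_0+a_1)/2$. Part 3 combines Theorems 2 and 3. ∎

For comparison, the lookup count of the quantum algorithm in [1, Section V] is polynomial in $h$ and $1/\varepsilon$. At $h=\kappa$ and $\varepsilon=\kappa^{-4}$, it is $\kappa^{O(1)}$, whereas the classical complexity is $\kappa^{\Theta(\kappa)}$.

## VII. Discussion

### A. The Hardness Comes From the Optimization

The plant in Theorem 1 has dissipativity margin $1$, and its uncontrolled cost is easy to compute. With $\mathsf A=A+5I$ denoting the adjacency matrix,

$$\int_0^\infty\|Ce^{At}b\|^2dt=\sum_{j,k\ge0}\binom{j+k}{j}\frac{\langle C\mathsf A^jb,\,C\mathsf A^kb\rangle}{10^{\,j+k+1}}.$$

For a coordinate vector $b$, the terms with $j+k=l$ total at most $m(4/5)^l/10$. Accuracy $\varepsilon$ thus requires only a neighborhood of radius $O(\log(m/\varepsilon))$, which has size polynomial in $m/\varepsilon$.

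A constant margin was identified in [1, Section VII-B] as an easy regime for Lyapunov values. Unless BPP = BQP, Theorem 1 shows that this does not extend to LQR values with polynomially bounded gains.

Every regular bipartite graph has a perfect matching. Moving the sensors in Theorem 1 along such a matching gives $B=C$, so Theorem 3 applies with $\kappa=1$.

### B. Both Classical Hypotheses Are Needed

Theorem 1 shows that a diffusive plant does not suffice for tractability. Bounded mismatch does not suffice either. The BQP-hard controlled family in [1, Section VII-C] has one sensor and one actuator at the same node, and a dyadic rescaling makes their gains agree within a factor of two. Its drift is dissipative but has off-diagonal entries of both signs.

### C. Hardness With the Identity State Penalty

**Proposition 1.** For every sufficiently large fixed $D$, DLQRV remains BQP-hard when $C=I$, $B$ is a multiple of a coordinate projection, and $-A-I$ is the Laplacian of an unweighted graph of degree polynomial in $\ell$.

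*Proof.* In the graph of Theorem 1, replace each vertex on the second side by $k$ copies with the same neighbors. Take $B=kI\oplus0$ and $C=I$, and let $b$ be one copy of $b_2$.

States on the second side that sum to zero over each set of copies are decoupled. They decay at rate $5$ and cost $1/10$ per unit squared norm. Their orthogonal complement splits into the systems

$$\dot x_1=-(4k+1)x_1+\varsigma x_2+ku,\qquad\dot x_2=\varsigma x_1-5x_2,\qquad\varsigma=\sigma\sqrt k,$$

with running cost $x_1^2+x_2^2+u^2$, where $\sigma$ ranges over the singular values of $M$.

From the initial state $(0,1)$, the value is $1/10$ when $\sigma=0$. When $\varsigma\ge5$, prescribe

$$x_2(t)=\big(1+(\varsigma-5)t\big)e^{-\varsigma t}$$

and solve the two equations for $x_1$ and $u$. Then $x_1(0)=0$. Since $\varsigma\le4\sqrt k$, each of $x_1,x_2,u$ is $O(e^{-\varsigma t/2})$ with an absolute constant. The value is therefore $O(1/\varsigma)$.

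For $k\ge25L^2$, equation (9) now gives

$$V(b)=\frac{k-1}{10k}+\frac1{10k}\Big(\frac14+\frac p{2L}+O\big(L/\sqrt k\big)\Big).$$

Choosing $k$ to be a sufficiently large constant multiple of $L^4$ leaves a gap $\Omega(1/(kL))$ between explicit thresholds. Padding with isolated vertices completes the reduction. ∎

## VIII. Conclusion

Optimal control of the leaky heat equation on a sparse graph can encode any polynomial-time quantum computation, although the uncontrolled cost is classically easy. Collocating sensors and actuators with comparable gains makes the problem solvable in deterministic polynomial time. Between these regimes, and in the parameter range of Corollary 1, the exponent of the classical lookup complexity grows linearly with the mismatch. We have not optimized the constants in this exponent, and our lookup lower bound does not cover accuracies coarser than $\kappa^{-4}$.

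## Appendix A. Proof of Lemma 1

Put $G=\operatorname{diag}(m,\theta)$ and $Q=\operatorname{diag}(\theta,m)$. Let $P$ be the Riccati solution, and let $\lambda_1,\lambda_2$ be the eigenvalues of the real Hurwitz matrix $A_\sigma-GP$. Then $\lambda_1\lambda_2>0$ and

$$S:=-(\lambda_1+\lambda_2)=10+mp_1+\theta p_2>0.$$

The Hamiltonian

$$\mathcal H=\begin{bmatrix}A_\sigma&-G\\-Q&-A_\sigma\end{bmatrix}$$

has eigenvalues $\pm\lambda_1,\pm\lambda_2$. Writing $\omega=\omega(\sigma^2)$, direct calculation gives $\operatorname{tr}\mathcal H^2=4\omega$ and

$$\det\mathcal H=(25-\sigma^2)^2+50m\theta+\sigma^2(m^2+\theta^2)+m^2\theta^2=\omega^2+\mu\sigma^2.$$

Hence $\lambda_1^2+\lambda_2^2=2\omega$ and $\lambda_1\lambda_2=\sqrt{\omega^2+\mu\sigma^2}$. This proves $S=\Psi(\sigma^2)$, which is (8).

Let $p_\times$ be the off-diagonal entry of $P$. The entries of (2) are

$$\begin{aligned}2\sigma p_\times&=10p_1+mp_1^2+\theta p_\times^2-\theta,\\2\sigma p_\times&=10p_2+\theta p_2^2+mp_\times^2-m,\\Sp_\times&=\sigma(p_1+p_2).\end{aligned}$$

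At $\sigma=0$, they give $p_\times=0$ and $\theta p_2^2+10p_2=m$. Thus $p_2(0)=\nu m$.

In general, subtract $\theta$ times the second equation from $m$ times the first:

$$2\sigma(m-\theta)p_\times=(mp_1-\theta p_2)S\le S^2.$$

Since $p_1,p_2\ge0$ and $2(m-\theta)\ge m$, the third equation yields $m\sigma^2p_2\le S^3$. Finally, $\omega\le42$ and $\mu\le m^2$. For $m\sigma\ge84$, it follows that

$$S^2\le4\omega+2m\sigma\le4m\sigma,$$

which gives the bound on $p_2$. ∎

## Appendix B. Proof of Lemma 2

Here $\omega(s)=26+s$ and $\mu\ge m^2/2$. Factor

$$\omega(s)^2+\mu s=(s+t_1)(s+t_2),\qquad0<t_1<26<t_2.$$

With principal square roots, the function $\omega(s)+\sqrt{s+t_1}\sqrt{s+t_2}$ maps the upper half-plane into itself and is positive on $(-t_1,\infty)$. Thus $\Psi$ extends analytically to $\mathbb C\setminus(-\infty,-t_1]$. In particular, the Fourier series converges absolutely.

The extension is continuous up to either side of the cut, grows as $O(|s|^{1/2})$, and satisfies

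$$\varrho(t):=\operatorname{Im}\Psi(-t+\mathrm i0)\ge0.$$

Integrating $\Psi(z)/(z(z-s))$ around the cut gives, for $s\ge0$,

$$\Psi(s)=\Psi(0)+\frac1\pi\int_{t_1}^\infty\varrho(t)\Big(\frac1t-\frac1{t+s}\Big)dt.$$

Define $\vartheta_t>0$ by $\cosh\vartheta_t=1+t/4$, so that $\vartheta_t\le\sqrt{t/2}$. The Poisson kernel expansion reads

$$\frac1{t+4-4\cos\phi}=\frac1{\sqrt{t(t+8)}}\sum_{j\in\mathbb Z}e^{-|j|\vartheta_t}e^{\mathrm ij\phi}.$$

By Fubini's theorem, for $j\ne0$,

$$-s_j=\frac1\pi\int_{t_1}^\infty\frac{\varrho(t)\,e^{-|j|\vartheta_t}}{\sqrt{t(t+8)}}\,dt.$$

The integrand is nonnegative, so we may restrict it to $2048/m^2\le t\le4096/m^2$. On this interval, $t\le1$ and $\mu t\ge1024>\omega(-t)^2$. The interval therefore lies in $(t_1,t_2)$, where the inner square root in $\Psi$ is purely imaginary. It follows that

$$\varrho(t)^2=\sqrt{\mu t}-\omega(-t)\ge32-26=6.$$

On the same interval, $\vartheta_t\le46/m$ and $\sqrt{t(t+8)}\le192/m$. Hence

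$$-s_j\ge\frac{\sqrt6}\pi\cdot\frac{2048}{m^2}\cdot\frac m{192}\,e^{-46|j|/m}\ge\frac8m\,e^{-46|j|/m}.\qquad∎$$
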